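# The Sharp Convergence Rate of Doubly Multi-step Off-policy Value Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly multi-step off-policy value iteration (DoMo-VI) uses the V-trace operator both to select a policy and to update the value function. When the relevant V-trace operators contract at a rate $\eta$ below the discount factor $\gamma$, Tang et al. (2023) bound the policy loss after $i$ iterations by $\eta^i(1-\gamma)^{-2}$, up to a constant and the reward scale. We show that the same acceleration also removes a horizon factor over time. With no additional assumption, the loss is at most of order

$$\eta^i D\left(1+\frac{1}{(1-\eta)\,(1+i(\gamma-\eta))}\right),$$

where $D=O((1-\gamma)^{-1})$ is the initial value error. A matching lower bound shows that this order is exact. The general form of the upper bound keeps the iteration-dependent rates of the earlier theorem and is never weaker than it.

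## 1 Introduction

A convergence bound for a value-based control algorithm usually pays for the horizon twice. One factor is the size of the initial value error. The other converts value error into policy loss, because a stationary policy can repeat a small mistake forever. For one-step value iteration (VI), this gives the classical bound $2\gamma^{i}D/(1-\gamma)$ (Singh and Yee, 1994; Lesner and Scherrer, 2013).

Multi-step policy improvement reduces the contraction rate. Efroni et al. (2018) established this on-policy, and Tang et al. (2023) extended it to off-policy learning with DoMo-VI. Their guarantee retains both horizon factors. We ask whether the second factor is needed once the contraction rate is below $\gamma$.

**A sharper rate for DoMo-VI.** We show that the second factor shrinks in inverse proportion to the accumulated speed-up $\sum_{j\le i}(\gamma-\eta_j)$, where $\eta_j$ is the contraction rate at iteration $j$ (Section 3). The result concerns the unmodified algorithm. It holds for every initialization, truncation threshold and tie-breaking rule, and needs no quantitative coverage assumption on the behavior policy.

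**A matching lower bound.** We construct MDPs on which the new bound is attained up to a universal constant, at any prescribed iteration (Section 4).

## 2 Background

We work in a finite MDP with states $\mathcal X$, actions $\mathcal A$, transitions $P$, expected rewards $r$ and discount $\gamma\in(0,1)$. A Markov policy $\pi$ has value $V^\pi$, reward vector $r^\pi$ and transition matrix $P^\pi$. We fix an optimal policy $\pi^*$ with value $V^*$.

**Notation.** Vector inequalities are componentwise, and $e$ is the all-ones vector. We write $u_+=\max\{u,0\}$ and $Q_V(x,a)=r(x,a)+\gamma\sum_yP(y|x,a)V(y)$.

### 2.1 Off-policy evaluation

Fix a full-support behavior policy $\mu$ and a threshold $\bar c\ge0$. We call $m(x,a)=\bar c\,\mu(a|x)$ the *cap* of action $a$ at $x$. V-trace (Espeholt et al., 2018) continues the trace on the probability mass below the cap and cuts it on the excess. The two parts have kernels

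$$C^\pi(x,y)=\sum_a\min\{\pi(a|x),m(x,a)\}P(y|x,a),\qquad N^\pi=P^\pi-C^\pi .$$

The V-trace operator and its linear part are

$$\mathcal R^\pi V=(I-\gamma C^\pi)^{-1}(r^\pi+\gamma N^\pi V),\qquad \Gamma^\pi=\gamma(I-\gamma C^\pi)^{-1}N^\pi\ge0 .$$

The operator has fixed point $V^\pi$. Its contraction rate is $\eta(\pi)=\|h^\pi\|_\infty$, where

$$h^\pi:=\Gamma^\pi e=\gamma C^\pi h^\pi+\gamma N^\pi e=e-(1-\gamma)(I-\gamma C^\pi)^{-1}e .\tag{1}$$

In particular $\eta(\pi)\le\gamma$.

### 2.2 Optimal control by DoMo-VI

DoMo-VI is the recursion

$$\pi_{i+1}\in\arg\max_\pi\mathcal R^\pi V_i,\qquad V_{i+1}=\mathcal R^{\pi_{i+1}}V_i .$$

We call a maximizer *greedy*, and write $\mathcal RV=\max_\pi\mathcal R^\pi V$. Suppose $|r|\le\bar R$ and $\|V_0\|_\infty\le\bar R/(1-\gamma)$. Theorem 2 of Tang et al. (2023), with its bound on $V_0$ read in units of $\bar R$, gives

$$\|V^{\pi_{i+1}}-V^*\|_\infty\le M_i\,\frac{4\bar R}{(1-\gamma)^2},\qquad M_i=\max\Big\{(\eta^*)^i,\prod_{j=1}^i\eta_j\Big\}.\tag{2}$$

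Their proof identifies $\eta^*$ and $\eta_j$ with the contraction rates of $\pi^*$ and $\pi_j$.

## 3 A sharper rate for DoMo-VI

A small contraction rate can arise in two ways. The policy may select actions with large caps, or it may spread its mass over several actions. The next lemma shows that, in the second case, the cut part of the trace does not transmit a decrease in value.

**Lemma 1 (Shape of greedy policies).** Let $\pi$ be greedy for $V$, and put $W=\mathcal RV$ and $B=W-\mathcal RW$. There is a greedy policy $\tilde\pi$ for $V$ with $h^{\tilde\pi}\le h^\pi$ such that every state $x$ satisfies one of the following:

1. $B(x)\le\gamma\,(C^{\tilde\pi}B)(x)$;
2. $\tilde\pi(\cdot|x)$ is a point mass on an action whose cap is less than $1$.

### 3.1 Convergence of DoMo-VI

**Theorem 2 (Improved convergence rate).** Consider any run of DoMo-VI with $\|V_0-V^*\|_\infty\le D$. Let $\eta^*,\eta_1,\eta_2,\ldots\in[0,\gamma]$ be upper bounds on $\eta(\pi^*),\eta(\pi_1),\eta(\pi_2),\ldots$ For $i\ge1$ define

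$$\theta_i=\max_{j\le i}(1-\eta_j),\qquad S_i=\sum_{j=1}^i(\gamma-\eta_j),\qquad \chi_i=\min\Big\{1,\;3\theta_i+\frac{51}{1+S_i}\Big\}.$$

Then

$$\|V^{\pi_{i+1}}-V^*\|_\infty\le(\eta^*)^{i+1}D+\frac{2D\,\chi_i}{1-\eta_{i+1}}\prod_{j=1}^{i+1}\eta_j .\tag{3}$$

If $\lambda:=\min\{1,\min_{x,a}m(x,a)\}$ is positive, (3) also holds with $3\theta_i+25/\sqrt{\lambda i}$ in place of $\chi_i$.

Under the hypotheses of (2) we may take $D=2\bar R/(1-\gamma)$. Using only $\chi_i\le1$, the right side of (3) is at most

$$M_iD\,\frac{\gamma(3-\gamma)}{1-\gamma}\le M_i\,\frac{4\bar R}{(1-\gamma)^2}.$$

So Theorem 2 implies (2). The gain from $\chi_i$ is easiest to see in two special cases.

**Corollary 3 (Removing a horizon factor).** If $\pi^*,\pi_1,\ldots,\pi_{i+1}$ all have rate at most $\eta\le\gamma$, then

$$\|V^{\pi_{i+1}}-V^*\|_\infty\le\eta^{i+1}D\left(7+\frac{102}{(1-\eta)(1+i(\gamma-\eta))}\right).$$

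If $\bar c<1$ and $M_i,S_i$ are computed from the exact rates, then

$$\|V^{\pi_{i+1}}-V^*\|_\infty\le M_iD\left(\frac7{1-\gamma\bar c}+\frac{102}{(1-\gamma)(1+S_i)}\right).$$

For any $\eta<\gamma$, the first prefactor tends to $7D=14\bar R/(1-\gamma)$, compared with $4\bar R/(1-\gamma)^2$ in (2). Table 1 summarizes the comparison.

| Result | Order of the loss of $\pi_{i+1}$ |
|---|---|
| One-step VI | $\gamma^iD/(1-\gamma)$ |
| DoMo-VI, Tang et al. (2023) | $\eta^iD/(1-\gamma)$ |
| DoMo-VI, contraction alone ($\chi_i=1$) | $\eta^iD/(1-\eta)$ |
| DoMo-VI, Theorems 2 and 4 (upper and lower bound) | $\eta^iD\Big(1+\frac{1}{(1-\eta)(1+i(\gamma-\eta))}\Big)$ |

*Table 1: Guarantees under a common rate bound $\eta\in[2/3,\gamma)$, with $D$ of order $\bar R/(1-\gamma)$.*

### 3.2 Understanding the rate

The second horizon factor multiplies only the decrement $V_i-V_{i+1}$. We bound this decrement more tightly than contraction does. By Lemma 1, the difficult states are those where the greedy policy plays a single action. Let $m$ be its cap, and let $1-d$ be the mean of $h^{\pi_j}$ at the next state. Equation (1) forces $md\ge\gamma-\eta_j$, so $m$ and $d$ cannot both be very small.

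**Small $d$.** The cap is then substantial, and the update averages two consecutive iterates at the same next state. Repeated averaging reduces the difference between them.

**Large $d$.** The cap may then be tiny, with almost no averaging. However, $\pi_j$ contracts unusually fast at the next state. We apply this fast contraction to part of the previous iterate as well, although $\pi_j$ was not greedy at that iteration.

A single potential function captures both effects (Appendix A.3).

## 4 A matching lower bound

We allow the last policy to have its own rate, so that both terms in $\chi_i$ are tested.

**Theorem 4 (Optimality of the rate).** Let $2/3\le\eta\le\eta'<\gamma$, $\bar c>2$, $D>0$ and $i\ge1$. There are a three-action MDP, a full-support $\mu$, and a run of DoMo-VI with $\|V_0-V^*\|_\infty\le D$ such that $\pi^*,\pi_1,\ldots,\pi_i$ have rate at most $\eta$, the policy $\pi_{i+1}$ has rate at most $\eta'$, and

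$$\|V^{\pi_{i+1}}-V^*\|_\infty\ge\frac1{155}\cdot\frac{\eta^iD}{1-\eta'}\left(1-\eta+\frac1{1+i(\gamma-\eta)}\right).$$

For these parameters, Theorem 2 gives the same expression as an upper bound, with $102$ in place of $1/155$. The worst-case loss is therefore determined up to a universal constant.

## 5 Discussion

**Multi-step greedy algorithms.** The closest work is Tang et al. (2023). We use their algorithm, their matrix form of V-trace, and their splitting of the loss into two terms. The positivity argument for trace operators goes back to Munos et al. (2016). Efroni et al. (2018) analyze a constant on-policy trace, for which all policies have the same rate. In that setting $d=1-\eta$ everywhere, so the large-$d$ case does not occur.

**Averaged fixed-point iterations.** It is classical that averaging makes consecutive iterates $O(1/\sqrt i)$-close (Baillon and Bruck, 1996; Cominetti et al., 2014). Lee and Ryu (2025) apply this to relaxed VI in average-reward MDPs. The $1/\sqrt{\lambda i}$ variant of Theorem 2 is an effect of this kind. The quadratic term in our potential is modeled on Bernstein's method for gradient estimates. The bound in terms of $S_i$ needs the further arguments of Section 3.2, since the averaging weights depend on the policy and can be arbitrarily small.

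**Scope.** We have not optimized the constants. The lower bound uses $\bar c>2$, one rarely sampled action, and a specified way of breaking ties. It establishes optimality among bounds expressed through $\gamma,\eta,\eta',i$ and $D$. It does not exclude better bounds that use more information about $\mu$ or $\bar c$.

## 6 Conclusion

Multi-step off-policy improvement reduces the cost of converting value error into policy loss, in addition to reducing the contraction rate. We have determined the worst-case order of this effect for DoMo-VI. Whether it persists under the incremental updates of DoMo-AC remains open.

## References

- J.-B. Baillon and R. E. Bruck. The rate of asymptotic regularity is $O(1/\sqrt n)$. In *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*, 1996.
- R. Cominetti, J. A. Soto and J. Vaisman. On the rate of convergence of Krasnosel'skii–Mann iterations and their connection with sums of Bernoullis. *Israel Journal of Mathematics*, 2014.
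- Y. Efroni, G. Dalal, B. Scherrer and S. Mannor. Beyond the one-step greedy approach in reinforcement learning. *ICML*, 2018.
- L. Espeholt et al. IMPALA: Scalable distributed deep-RL with importance weighted actor-learner architectures. *ICML*, 2018.
- J. Lee and E. K. Ryu. Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes. arXiv:2504.09913, 2025.
- B. Lesner and B. Scherrer. Tight performance bounds for approximate modified policy iteration with non-stationary policies. arXiv:1304.5610, 2013.
- R. Munos, T. Stepleton, A. Harutyunyan and M. G. Bellemare. Safe and efficient off-policy reinforcement learning. *NeurIPS*, 2016.
- S. Singh and R. Yee. An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 1994.
- Y. Tang, T. Kozuno, M. Rowland, A. Harutyunyan, R. Munos, B. Ávila Pires and M. Valko. DoMo-AC: Doubly multi-step off-policy actor-critic algorithm. *ICML*, 2023.

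## Appendix A: Proof of theoretical results

### A.1 Local form of the greedy step

For an action distribution $\nu$, define

$$J_x(\nu;W,V)=\sum_a\Big[\min\{\nu_a,m(x,a)\}\,Q_W(x,a)+(\nu_a-m(x,a))_+\,Q_V(x,a)\Big].$$

For fixed $V$, the map $W\mapsto(\max_\nu J_x(\nu;W,V))_x$ is a $\gamma$-contraction. Its fixed point $W$ satisfies

$$W\ge r^\pi+\gamma C^\pi W+\gamma N^\pi V\quad\text{for every }\pi.\tag{4}$$

Equality holds exactly when $\pi(\cdot|x)$ maximizes $J_x(\cdot\,;W,V)$ at every $x$. Multiplying by $(I-\gamma C^\pi)^{-1}\ge0$ shows that $W=\mathcal RV$ and that the greedy policies are these statewise maximizers.

The operator $\mathcal R$ is a monotone $\gamma$-contraction, being a maximum of such maps. Moreover,

$$\mathcal R^\pi V^*-V^*=(I-\gamma C^\pi)^{-1}(r^\pi+\gamma P^\pi V^*-V^*)\le0,$$

with equality for $\pi^*$. Thus $\mathcal RV^*=V^*$. Since $V^*-V_l\le\Gamma^{\pi^*}(V^*-V_{l-1})$, we obtain

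$$\|V_l-V^*\|_\infty\le D,\qquad V^*-V_l\le(\eta^*)^lD\,e.\tag{5}$$

### A.2 Proof of Lemma 1 (Shape of greedy policies)

Fix $x$ and suppress it in the notation. Consider the maximizers $\nu$ of $J(\cdot\,;W,V)$ with $\min\{\nu_a,m_a\}\ge\min\{\pi_a,m_a\}$ for all $a$. They form a nonempty compact set. Choose one with the smallest excess $q=\sum_a(\nu_a-m_a)_+$.

If $q=0$, subtracting $\mathcal RW(x)\ge J(\nu;\mathcal RW,W)$ from $W(x)=J(\nu;W,V)$ gives alternative 1.

Suppose $q>0$. Moving excess between actions that exceed their caps changes $J$ linearly and leaves $\min\{\nu,m\}$ unchanged. By optimality these actions have equal $Q_V$, so we may place all the excess on one action $b$. If $\nu_b=1$, alternative 2 holds.

Otherwise some $a\ne b$ has $0<\nu_a\le m_a$. Moving mass from $a$ to $b$ cannot increase $J$, so $Q_W(a)\ge Q_V(b)$. If $\nu_a<m_a$, a small move from $b$ to $a$ would remain in our set and reduce $q$. Hence $\nu_a=m_a$.

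Let $\nu'$ be obtained by moving the whole excess from $b$ to $a$. Then

$$\begin{aligned}
\mathcal RW(x)&\ge J(\nu';\mathcal RW,W)=\sum_{a'}\min\{\nu_{a'},m_{a'}\}Q_{\mathcal RW}(a')+q\,Q_W(a),\\
W(x)&=J(\nu;W,V)=\sum_{a'}\min\{\nu_{a'},m_{a'}\}Q_W(a')+q\,Q_V(b).
\end{aligned}$$

Subtracting gives alternative 1.

Set $\tilde\pi(\cdot|x)=\nu$ at each state. Then $C^{\tilde\pi}\ge C^\pi$ entrywise, so $h^{\tilde\pi}\le h^\pi$ by (1). ∎

### A.3 Proof of Theorem 2 (Improved convergence rate)

Replace $\pi_1,\ldots,\pi_i$ by the policies of Lemma 1. This changes neither the values $V_l$ nor the validity of the bounds $\eta_j$. Write $C_j,N_j,\Gamma_j,h_j$ for the quantities attached to $\pi_j$. Define

$$\underline V_l=\inf_{k\ge l}V_k,\qquad B_l=V_l-V_{l+1},\qquad G_l=V_l-\underline V_l,\qquad K_l=2D\prod_{j=1}^l\eta_j .$$

**A comparison principle.** By (4), the sequence $U=V$ satisfies

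$$U_l\ge r^{\pi_j}+\gamma C_jU_l+\gamma N_jU_{l-1}\qquad(l\ge1),$$

with equality at $l=j$. Taking infima shows that $U=\underline V$ satisfies the inequality too.

Let $F_l$ be a nonnegative combination of differences $V_l-V_{l+n}$ and $V_l-\underline V_{l+n}$, with coefficients independent of $l$. If $j+n\ge1$ for every shift $n$ used, subtraction gives

$$F_j\le\gamma C_jF_j+\gamma N_jF_{j-1},\qquad\text{and hence}\qquad F_j\le\Gamma_jF_{j-1}.\tag{6}$$

By (5), $G_0\le K_0e$. Applying (6) to $G$, and using $\underline V_l\ge\underline V_{l-1}$, we get

$$(B_l)_+\le G_l\le K_{l-1}h_l\le K_le,\qquad B_{l-1}\le G_{l-1}-G_l\qquad(l\ge1).\tag{7}$$

**The main estimate.** Fix $\theta$ with $\theta_i\le\theta\le1/3$, and put $s_j=\max\{\gamma-\eta_j,\lambda\theta\}\le\theta$ for $j\le i$. We will prove

$$B_i\le K_i\left(3\theta+\frac{51}{1+\sum_{j=1}^i s_j}\right)e.\tag{8}$$

We may assume $D>0$. Set $t_1=t_2=0$ and $t_j=s_j/14$ for $j\ge3$. For $p\ge0$ and $\sigma\in\mathbb R$, define

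$$p_l=\sum_{j\le l}t_j,\qquad \phi_l=2+3\theta p_l,\qquad F_l^{p,\sigma}=pB_l-B_{l-1}+\sigma G_l .$$

When $\sigma\ge0$, (6) applies to $F^{p,\sigma}$ for $j\ge2$. We show by induction on $l\le i$ that

$$F_l^{p_l,\sigma}\le K_l(\phi_l+\sigma^2)\,e\qquad\text{for all }\sigma\in\mathbb R.\tag{9}$$

By (5), $-B_0\le K_0e$. By (6), $-B_1\le\Gamma_2(-B_0)$. Since $\eta_1\ge2/3$, we have $-B_{l-1}\le\frac32K_le$ for $l=1,2$. Together with $\sigma G_l\le(\frac14+\sigma^2)K_le$, this proves the base cases.

We also record a consequence of (9). Take $\sigma=0$, and use $B_{l-1}\le K_{l-1}e\le\frac32K_le$ and $B_l\le K_le$. For every $c\ge0$,

$$(p_l+c)B_l\le K_l\left(\phi_l+\tfrac32+c\right)e.\tag{10}$$

**The induction step.** Fix $3\le j\le i$. Abbreviate $p=p_j$, $t=t_j$, $K=K_{j-1}$ and $h=h_j$. Let

$$E=\sup_{x\in\mathcal X,\ \sigma\in\mathbb R}\Big(F_j^{p,\sigma}(x)-Kh(x)(\phi_j+\sigma^2)\Big)_+ .$$

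Since $0\le G_j\le Kh$, the supremum is attained with $\sigma\in[0,1/2]$. In particular $E$ is finite. Fix $x$ and $\sigma\in[0,1/2]$, and put $\psi=\phi_j+\sigma^2$. It suffices to prove

$$F_j^{p,\sigma}(x)\le K\psi\,h(x)+\gamma E.\tag{11}$$

Indeed, (11) gives $E\le\gamma E$, so $E=0$. Then (9) follows from $h\le\eta_je$.

Suppose first that $t=0$ or that $x$ satisfies alternative 1 of Lemma 1. In both cases $tB_j(x)\le t\gamma(C_jB_j)(x)$. Adding this to (6) for $F^{p-t,\sigma}$ gives

$$\begin{aligned}
F_j^{p,\sigma}(x)&\le\gamma(C_jF_j^{p,\sigma})(x)+\gamma(N_jF_{j-1}^{p-t,\sigma})(x)\\
&\le K\psi\,(\gamma C_jh+\gamma N_je)(x)+\gamma E .
\end{aligned}$$

By (1), this is (11).

It remains to treat $t>0$ when $\pi_j$ plays a single action $a$ at $x$, with cap $m<1$. A bar will denote expectation under $P(\cdot|x,a)$. Put $d=1-\bar h$. By (1), $h(x)=\gamma(1-md)\le\eta_j$, so $md\ge\gamma-\eta_j$. Also $m\ge\lambda$. Therefore

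$$t\le\frac{m\max\{d,2\theta\}}{14},\tag{12}$$

and in particular $m>0$. Dropping the superscripts $p,\sigma$, (6) reads

$$F_j(x)\le\gamma\big[m\bar F_j+(1-m)\bar F_{j-1}\big]=\gamma\big[m^2\bar F_j+(1-m)(\bar F_{j-1}+m\bar F_j)\big].$$

We have $\bar F_j\le K\psi\bar h+E$ and $h(x)=\gamma[m^2\bar h+(1-m)(1+m\bar h)]$. So (11) follows once we show

$$\bar F_{j-1}+m\bar F_j\le K\psi(1+m\bar h)+mE.\tag{13}$$

**Proof of (13) when $d\le2\theta$.** The last inequality in (7) gives

$$F_{j-1}^{p,\sigma}+mF_j^{p,\sigma}\le F_{j-1}^{p-t,\,\sigma+t}+mF_j^{p,\,\sigma-t/m}.$$

By the induction hypothesis and the definition of $E$, the left side of (13) is at most

$$K\Big[\phi_{j-1}+(\sigma+t)^2+m\bar h\big(\phi_j+(\sigma-t/m)^2\big)\Big]+mE .$$

The bracket minus $\psi(1+m\bar h)$ equals

$$-3\theta t+2\sigma td+t^2+\frac{\bar ht^2}{m}\le t\Big(-3\theta+d+\frac{2t}m\Big)\le t\theta\Big(-3+2+\frac27\Big)\le0,$$

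where we used (12). This proves (13).

**Proof of (13) when $d>2\theta$.** Let $\beta=1/(p+2)$. Expanding the definition gives

$$\begin{aligned}
F_l+\beta F_{l-1}={}&p(V_l-V_{l+1})+\big(1-\beta(p+1+\sigma)\big)(V_l-V_{l-1})+\beta(V_l-V_{l-2})\\
&+\sigma(V_l-\underline V_l)+\beta\sigma(V_l-\underline V_{l-1}).
\end{aligned}$$

All coefficients are nonnegative, and $j\ge3$. Hence (6) yields

$$F_j+\beta F_{j-1}\le\Gamma_j(F_{j-1}+\beta F_{j-2}).\tag{14}$$

For $l\in\{j-2,j-1\}$, apply (10) with $c=p+2-p_l\le5/2$. Since $2\le\phi_l\le\psi$, we get $B_l\le\beta K_l(\phi_l+4)e\le3\beta\psi K_le$. Combining this with (9),

$$F_l=F_l^{p_l,\sigma}+(p-p_l)B_l\le X_le,\qquad X_l:=K_l\psi\big(1+3\beta(p-p_l)\big).$$

Using (14),

$$\begin{aligned}
\bar F_{j-1}+m\bar F_j&=(1-m\beta)\bar F_{j-1}+m(\bar F_j+\beta\bar F_{j-1})\\
&\le(1-m\beta+m\bar h)X_{j-1}+m\beta\bar hX_{j-2}.
\end{aligned}$$

Now $K_{j-2}=K/\eta_{j-1}$, and $\bar h/\eta_{j-1}\le(1-d)/(1-d/2)\le1-d/2$. Therefore

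$$\begin{aligned}
\frac{\bar F_{j-1}+m\bar F_j}{K\psi}&\le\Big(1+m\bar h-\frac{m\beta d}2\Big)(1+3\beta t)+3m\beta^2t_{j-1}\\
&\le1+m\bar h+\beta\Big(-\frac{md}2+6t+\frac32mt_{j-1}\Big).
\end{aligned}$$

By (12), $t\le md/14$. Also $t_{j-1}\le\theta/14\le d/28$. Since $\frac6{14}+\frac3{56}<\frac12$, the last term is nonpositive. This proves (13) and completes the induction.

**Combining the bounds.** Apply (10) with $l=i$ and $c=1/7$:

$$B_i\le K_i\Big(3\theta+\frac{51}{14p_i+2}\Big)e .$$

The first two $s_j$ sum to less than $1$, so $14p_i+2\ge1+\sum_{j\le i}s_j$. This proves (8).

Taking $\theta=\theta_i$ gives $B_i\le K_i(3\theta_i+51/(1+S_i))e$. Taking $\theta=\theta_i+\sqrt{17/(\lambda i)}$ gives $B_i\le K_i(3\theta_i+25/\sqrt{\lambda i})e$, since $6\sqrt{17}<25$. If either choice of $\theta$ exceeds $1/3$, the corresponding bound already follows from $B_i\le K_ie$.

Finally, $V_{i+1}-V^{\pi_{i+1}}=\Gamma_{i+1}(B_i+V_{i+1}-V^{\pi_{i+1}})$. Hence

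$$0\le V^*-V^{\pi_{i+1}}=(V^*-V_{i+1})+\sum_{n\ge1}\Gamma_{i+1}^nB_i .$$

Inserting (5) and either bound on $B_i$ proves the theorem. ∎

### A.4 Proof of Corollary 3 (Removing a horizon factor)

For the first bound, take all rate bounds equal to $\eta$ in (3). For the second, $C^\pi e\le\bar c\,e$, so (1) gives $\theta_i\le(1-\gamma)/(1-\gamma\bar c)$. Substitute this and $1-\eta_{i+1}\ge1-\gamma$ into (3). ∎

### A.5 Proof of Theorem 4 (Optimality of the rate)

Define $w,w'\in(0,1)$ by

$$\eta=\frac{\gamma(1-w)}{1-\gamma w},\qquad \eta'=\frac{\gamma(1-w')}{1-\gamma w'},$$

and put $S=i(\gamma-\eta)$. We build three instances, in which $\pi_{i+1}$ loses respectively

$$L_1=\eta^{i+1}D,\qquad L_2=\frac{\eta^iD(\eta'-\eta)}{9(1-\eta')},\qquad L_3=\frac{\eta^iD}{144(1-\eta')(1+S)} .$$

This suffices, because

$$\frac{\eta^iD}{1-\eta'}\Big(1-\eta+\frac1{1+S}\Big)\le\tfrac32L_1+9L_2+144L_3\le155\max_kL_k .$$

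**Conventions.** Let $L$ be the target loss. At each state we list one or two actions with caps at most $1$, and give each the behavior probability $\text{cap}/\bar c$. Listed actions have reward zero, except for one *costly loop* with reward $-(1-\gamma)L$.

The unlisted actions share the remaining behavior probability, which is positive since $\bar c>2$. They lead to an absorbing pit. These actions, and all actions in the pit, have reward $-(1-\gamma)Z$, where $Z=2\max\{D,L\}$. In the pit we set $V_0=V^*=-Z$ and play $\mu$, so that $h=0$ there.

Outside the pit, $V^*=0$, and $|V_l|\le D$ by (5). Listed actions therefore have $Q$-values above $-Z$, while unlisted ones have $Q$-value $-Z$. So greedy policies use only listed actions.

Every state outside the pit will have a zero-reward listed action with cap at least $w$. Playing these actions is optimal and has rate at most $\eta$, by (1).

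**Timer states.** The state $z_0$ has a self-loop with cap $1$, and $V_0(z_0)=0$. For $1\le k\le i$, the state $z_k$ has $V_0(z_k)=-D$ and two actions:

- *wait*, a self-loop with cap $w$;
- *advance*, which leads to $z_{k-1}$ and has cap $\varepsilon$.

Choose $\varepsilon\in(0,1-w)$ so small that $\eta_\varepsilon:=\gamma(1-w-\varepsilon)/(1-\gamma w)$ satisfies $\eta_\varepsilon^i\ge\eta^i/2$.

All timer values are nonpositive. Waiting gives $V_1(z_k)\ge-\eta D\ge V_0(z_k)$ for $k\ge1$, so by monotonicity the timer values are nondecreasing in $l$.

We can choose every greedy policy to wait with probability at least $w$. To see this, suppose a greedy policy waits less. Then $V_l(z_k)$ is a convex combination of $\gamma V_l(z_k)$, with weight below $1$, and of numbers at least $\gamma V_{l-1}(z_{k-1})$. Since $\gamma V_l(z_k)\ge V_l(z_k)$, it follows that $\gamma V_l(z_k)\ge\gamma V_{l-1}(z_{k-1})$. So raising the waiting probability to $w$ does not decrease $J$. With this choice, (1) gives $h_l\le\eta$ on the timer states.

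We claim that

$$V_l(z_k)=0\quad(l\ge k),\qquad V_l(z_k)\le-\eta_\varepsilon^lD\le-\tfrac12\eta^lD\quad(l<k).\tag{15}$$

The first statement follows by induction on $k$, since advancing attains $J=0$. For the second, use induction on $l$. The excess mass is at least $1-w-\varepsilon$, and it bootstraps from values at most $-\eta_\varepsilon^{l-1}D$. Thus

$$V_l(z_k)\le\gamma wV_l(z_k)-\gamma(1-w-\varepsilon)\eta_\varepsilon^{l-1}D,$$

which rearranges to the claim.

**First instance.** A state $x$ has the costly loop with cap $w$, and an action with cap $1$ leading to $z_0$. Set $V_0(x)=D$ and $L=L_1$. For $l\le i+1$, the numbers $v_l=\eta^l(D+L)-L$ are positive.

Consider $J_x$ as a function of the loop probability, with $W(x)=v_l$ and $V(x)=v_{l-1}$. It is piecewise linear with a break at $w$. Its values at $0$, $w$ and $1$ are $0$, $w(\gamma v_l-(1-\gamma)L)$ and $v_l$, and the last is the largest. By Appendix A.1, $V_l(x)=v_l$ and $\pi_l$ always loops. Each policy has rate $\eta$ and loss $L_1$.

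**A decision state.** The other two instances contain a state $x$ with $V_0(x)=0$, which no other state enters. It has the costly loop with cap $w'$, and an action *go* with cap $1$ leading to a state $y$. Put $g_l=\gamma V_l(y)$, and suppose that

$$0\le g_1\le\dots\le g_i,\qquad g_{i+1}\ge0,\qquad 0<(1-\eta')L<\eta'g_i-g_{i+1}.\tag{16}$$

For $l\le i$, induction shows that $V_l(x)=g_l$ and that *go* is greedy, because both $Q$-values of the loop are below $g_l$. In these iterations $h_l(x)=\gamma h_l(y)$.

For $l=i+1$, take $W(x)=v:=\eta'g_i-(1-\eta')L$, which exceeds $g_{i+1}\ge0$. At loop probabilities $0$, $w'$ and $1$, the values of $J_x$ are

$$g_{i+1},\qquad w'\big(\gamma v-(1-\gamma)L\big)+(1-w')g_{i+1},\qquad v .$$

The last is strictly the largest. Hence $\pi_{i+1}$ loops at $x$, where it has $h_{i+1}(x)=\eta'$ and loses $L$.

**Second instance.** This is needed only if $\eta'>\eta$. Add a state $u$ with a self-loop of cap $w$ and $V_0(u)=D/2$. Then $V_l(u)=\eta^lD/2$ and $h_l(u)=\eta$.

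The state $y$ has $V_0(y)=0$ and two actions of cap $1$. One leads to $z_0$. The other leads to $u$ or $z_i$ with equal probability. No trace is cut at $y$, so $h_l(y)\le\eta$ and

$$V_l(y)=\tfrac\gamma2\big(V_l(u)+V_l(z_i)\big)_+\qquad(l\ge1).$$

By (15), $g_l=0$ for $l<i$, and $g_l=\gamma^2\eta^lD/4$ for $l\ge i$. Since $\gamma^2/4>1/9$, (16) holds with $L=L_2$.

**Third instance.** Put

$$\delta=\frac1{4i},\qquad m=\frac{1-\eta/\gamma}{1-\delta},\qquad \alpha=\frac1{32(1+S)},\qquad A_k=\alpha D\big[\gamma(1-m)(1-\delta)\big]^k .$$

Since $\eta\ge2/3$, we have $m\le1/2$ and $m\le2(\gamma-\eta)$. Hence $4m\alpha\le\delta$. Also $\gamma(1-m)=\eta-\gamma m\delta$ lies in $[\eta(1-\delta),\eta]$. Therefore

$$A_k\le\alpha\eta^kD,\qquad A_i\ge\alpha\eta^iD(1-\delta)^{2i}\ge\tfrac12\alpha\eta^iD .$$

Add states $y_0,\ldots,y_i$, with $V_0(y_0)=A_0$ and $V_0(y_k)=0$ for $k\ge1$. Each has an action *stop* of cap $1$ leading to $z_0$. For $k\ge1$, the state $y_k$ also has an action *forward* of cap $m$. It leads to $y_{k-1}$ with probability $1-\delta$ and to $z_{k-1}$ with probability $\delta$.

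We claim that

$$V_k(y_k)=A_k,\qquad 0\le V_{k-1}(y_k)\le2mA_k\ \ (k\ge1),\qquad V_l(y_k)=0\ \text{ for all other }l.\tag{17}$$

This is clear for $k=0$. Assume it for $k-1$, and let

$$f_l=\gamma\big[(1-\delta)V_l(y_{k-1})+\delta V_l(z_{k-1})\big]$$

be the $Q$-value of *forward* at $y_k$. By (15), $f_l=0$ for $l\ge k$, and $f_{k-1}=A_k/(1-m)$. For $l\le k-2$,

$$f_l\le\gamma\big[2m\alpha\eta^{k-1}D-\tfrac12\delta\eta^lD\big]\le0 .$$

At iteration $l\ge1$, playing *forward* with probability $\nu$ gives $J=\min\{\nu,m\}f_l+(\nu-m)_+f_{l-1}$. A maximizer is $\nu=1$ for $l=k$, $\nu=m$ for $l=k-1$, and $\nu=0$ otherwise. The corresponding values are $A_k$, $mA_k/(1-m)$ and $0$. This proves (17).

We next check the rates of these greedy policies. At iteration $l$, states that stop have $h_l=0$. In particular $h_l(y_{l-1})=0$. The only states that do not stop are $y_l$ and $y_{l+1}$, when they exist, and

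$$h_l(y_l)\le\gamma(1-m+m\delta)=\eta,\qquad h_l(y_{l+1})\le\gamma m\eta\le\eta .$$

Attach the decision state to $y=y_i$. By (17), the sequence $g_l$ is nonnegative and nondecreasing up to $g_i=\gamma A_i$, and $g_{i+1}=0$. Finally,

$$\eta'\gamma A_i>\frac49\cdot\frac{\eta^iD}{64(1+S)}=(1-\eta')L_3 ,$$

so (16) holds with $L=L_3$. ∎
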